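# Parallel Deflation Has Polylogarithmic Depth: Gap-Free and Asynchronous Model-Parallel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-parallel Principal Component Analysis (PCA), worker $k$ looks for the $k$th eigenvector while deflating with the unfinished estimates of workers $1,\dots,k-1$. Existing global analyses follow this hierarchy one level at a time. They need eigengaps, and their running times, when quantified, grow at least linearly with the number $K$ of components. We prove that neither cost is inherent. After a scalar shift of the covariance, parallel deflation with Hebb's rule reaches average error $\varepsilon$ per component in $O(\tau\log^6(2K)\log d/\varepsilon)$ parallel steps from a random start. Here $d$ is the dimension and $\tau$ bounds the staleness of the messages. The result needs no eigengap and no orthogonalization step, holds for every prefix of the components at once, tolerates mini-batch noise, and also covers $\mu$-EigenGame. With eigengaps at least $\gamma$, the mean squared eigenvector error falls below $\alpha$ in $\tilde O(\tau/(\alpha\gamma))$ steps, again with no polynomial factor of $K$. In contrast, workers that solve their local problems exactly can need $K-\sqrt K$ rounds.

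## 1 Introduction

When many principal components of a large dataset are wanted, it is natural to give each one to a separate machine. EigenGame [2, 3] and the parallel deflation algorithm of Liao, Su and Kyrillidis [1] are built this way. Each worker holds one vector, reads the vectors of the workers ranked above it, and subtracts their contribution from the covariance. No machine factorizes the block of $K$ vectors, so in principle no machine has to wait at a barrier.

These methods descend from Hotelling's deflation [4], which is sequential. Their purpose is to remove that dependency, but the theory has not shown that they do. The finite-time result of [2] trains the players one after another, and the result of [3] is asymptotic. The theorem of [1] does treat simultaneous updates. However, it assumes eigengaps, synchronized rounds and a globally contracting local solver, and its bound for the last worker starts only after $\Omega(K^3)$ rounds (Remark 1). An asynchronous version is suggested in [1] without analysis.

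All these arguments wait for the first $k-1$ workers to be accurate before they credit worker $k$ with progress. This leaves a basic question: *does a hierarchy of $K$ workers need $K$ stages?*

**Our approach and contributions.** We show that it does not. The main idea is to run one worker's linear recursion backward in time. Along this backward trajectory a penalized Rayleigh quotient is monotone, however far the other workers are from their targets.

- **Depth polylogarithmic in $K$, without gaps.** After $\tilde O(\tau/\varepsilon)$ steps, every prefix of the workers has error at most $\varepsilon$ per component in explained variance, eigenvector residual and orthogonality (Theorem 2).
- **Asynchrony and noise.** The same theorem allows delayed messages, local steps, drifting step counters and mini-batches. It concerns the explicit Hebb update, with no assumption on a local solver.
- **Speedup for eigenvector recovery.** With gaps at least $\gamma$, the error metric of [1] reaches any fixed level in $\tilde O(\tau/\gamma)$ steps (Theorem 3). The usual count for sequential deflation with power steps is $\tilde O(K/\gamma)$.
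- **Exact local solves can be exponentially slower.** They can need $K-\sqrt K$ rounds on instances where Hebb steps need $\mathrm{polylog}\,K$ (Theorem 1).

Our guarantees use a shift of order $\log K$, and the $K$-independent ones are averaged over components. Remark 2 discusses both points.

### 1.1 Related Works

**Model-parallel approaches.** Simultaneous hierarchical learning of eigenvectors goes back at least to Sanger [5]. Besides [1–3], the triangularized method of Gao, Li and Lu [6] converges from almost every start and has a local linear rate. AdaPaD [7] carries parallel deflation to low-rank adaptation under a spectral gap assumption. We know of no earlier global rate for a method of this family that is gap-free, sublinear in $K$, or valid under asynchronous delays.

**Gap-free centralized approaches.** Subspace iteration needs $O(\log d/\varepsilon)$ iterations and block Krylov iteration needs $O(\log d/\sqrt\varepsilon)$, with relative, per-vector guarantees that are stronger than ours [8]. Gap-free rates are also known for Oja's algorithm [9, 10]. For several components, these methods advance a synchronized block and orthonormalize it.

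**Asynchronous approaches.** Wang, Hu and Wai [11] prove linear convergence for asynchronous data-parallel eigenspace computation. They assume an eigengap and a start in a suitable basin, and a server computes a polar factor at every step. The gossip method of [12] distributes coordinates rather than components.

**Ideas used in the proofs.** Viewing a Hebbian iteration as a matrix product applied to a random vector is standard in streaming PCA [13]. The logarithmic cost of triangular truncation is due to [14]. Attraction toward orthogonality by a penalty appears in [15]. Our exponentially weighted suprema follow the theory of small delays [16], and the staleness model is that of [17]. Theorem 3 uses a form of the $\tan\Theta$ theorem [18]. The question itself is analogous to the low dependency depth of randomized greedy graph algorithms [19].

## 2 Problem statement and background

Let $\Sigma\in\mathbb R^{d\times d}$ be a covariance matrix, scaled so that $0\preceq\Sigma\preceq I$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $u_1,\dots,u_d$. Ties and zero eigenvalues are allowed. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Lambda_k=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$.

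**Definition 1 (Hebb's rule).** A Hebb step on a matrix $S$ with step size $\eta$ maps a unit vector $v$ to $(I+\eta S)v/\|(I+\eta S)v\|$.

**Accuracy without eigengaps.** Let $v_{k,t}$ be the vector of worker $k$ after $t$ of its own steps. Put $V_{k,t}=[v_{1,t},\dots,v_{k,t}]$, and let $\Pi_{k,t}$ be the orthogonal projector onto its range, with $\Pi_{0,t}=0$. Without gaps the eigenvectors are not identifiable, so we use three other measures:

- the variance deficit $D_k(t)=\sum_{j\le k}\lambda_j-\mathrm{tr}(\Sigma\Pi_{k,t})$;
- the residuals $\Sigma V_{k,t}-V_{k,t}\Lambda_k$ and $V_{k,t}^\top V_{k,t}-I$;
- the spectral excess $\|(I-\Pi_{k,t})\Sigma(I-\Pi_{k,t})\|-\lambda_{k+1}$.

The deficit and the excess are nonnegative. All three measures vanish when the vectors are ordered principal components.

## 3 The Asynchronous Parallel Deflation Algorithm

**Algorithm overview.** Workers post their vectors on a shared board and take snapshots of it from time to time. At its step $t$, worker $k$ holds a snapshot containing version $\pi_{jk}(t)\ge0$ of each worker $j$. It also has a symmetric estimate $\Sigma_t$ of $\Sigma$. Set
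$$f_t(v)=(v^\top\Sigma_tv)\,v.\tag{1}$$

> **Algorithm 1: Asynchronous Parallel Deflation**
>
> **Require:** number of workers $K$, shift $\sigma$, step size $\eta$.
>
> Each worker $k$ draws $v_{k,0}$ independently and uniformly from the unit sphere, posts it, and repeats for $t=0,1,\dots$:
>
> 1. Read $\tilde v_j=v_{j,\pi_{jk}(t)}$, for $j<k$, from the current snapshot.
> 2. Let $S_{k,t}=\Sigma_t-\sum_{j<k}\tilde v_j\big(\sigma\tilde v_j+f_t(\tilde v_j)\big)^\top$.
> 3. Set $v_{k,t+1}=(I+\eta S_{k,t})v_{k,t}/\|(I+\eta S_{k,t})v_{k,t}\|$.
> 4. Post the new vector and refresh the snapshot when the schedule allows.

The matrix $\sigma I+S_{k,t}$ is the deflated matrix of [1] for the input $\Sigma_t+\sigma I$, and Line 3 is a Hebb step on it with step size $\eta/(1-\eta\sigma)$. Thus Algorithm 1 is the method of [1] on a shifted input, with all workers starting at once and with stale messages allowed.

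**Extension to stochastic PCA.** As in [1], $\Sigma_t$ may be the empirical covariance of the $t$th mini-batch. Neither $\Sigma_t$ nor $S_{k,t}$ has to be formed explicitly.

**Connection with EigenGame.** If (1) is replaced by
$$f_t(v)=\Sigma_tv,\tag{2}$$
then $\sigma I+S_{k,t}=(I-\sum_{j<k}\tilde v_j\tilde v_j^\top)(\Sigma_t+\sigma I)$. This is $\mu$-EigenGame on the shifted input, in the form without tangent projection used in the experiments of [3]. Theorems 2 and 3 hold for both (1) and (2).

The game formulation suggests that each worker should play an exact best response. The next result, proved in Appendix A, shows that this can make the hierarchy sequential.

**Theorem 1.** *Let $\lambda_j=\max\{0,1-(j-1)/K\}$, $\Sigma_t=\Sigma$, $\sigma\ge0$, $p\in(0,1)$ and $d\ge16K^6(\sigma+1)^2/p$. Use (1) and synchronous rounds, and replace Line 3 by a unit eigenvector for the largest eigenvalue of $S_{k,t}$. With probability at least $1-p$,*
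$$\|V_{K,n}^\top V_{K,n}-I\|_F^2\ge\tfrac34(K-n)^2\qquad\text{for all }1\le n\le K.$$

In particular, guarantee (b) below then takes at least $K-\sqrt K$ rounds. So no analysis that assumes only a sufficiently accurate local solver can give a bound sublinear in $K$.

## 4 Convergence Guarantee for the Asynchronous Parallel Deflation Algorithm

**Assumption 1.** The schedule and the matrices $\Sigma_t$ are jointly independent of the initial vectors. For an integer $\tau\ge1$, a number $\zeta\ge0$, and all $t\ge0$:

1. *Bounded staleness:* $|\pi_{jk}(t)-t|\le\tau$ for all $j,k\in[K]$.
2. *Consistent snapshots:* for any $k,k'$, either $\pi_{jk}(t)\le\pi_{jk'}(t)$ for all $j$, or the reverse holds for all $j$.
3. *Bounded noise:* $\|\Sigma_t-\Sigma\|\le\zeta$.

Condition 2 is automatic when snapshots are atomic, because versions on the board only increase. Condition 1 lets a slow worker read a peer that is ahead of it. If all workers stop after $N$ steps, the conditions are needed only for $t<N$, since the run can be continued with $\pi_{jk}(t)=t$ and $\Sigma_t=\Sigma$.

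**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $\varepsilon,p\in(0,\frac12)$, and suppose that*
$$d\ge C_0\big(K+\log\tfrac1p\big),\qquad \sigma\ge C_0\log(2K),\qquad 0<\eta\le\frac1{\tau\sigma^6}.\tag{3}$$
*Let $N\ge C_0\log(d/p)/(\eta\varepsilon)$ and $\zeta\le1/(\eta N)$. With probability at least $1-p$, the following hold at $t=N$ for all $k\in[K]$:*

*(a)* $\ \mathrm{tr}(\Sigma\Pi_{k,t})\ge\sum_{j\le k}\lambda_j-k\varepsilon$;

*(b)* $\ \|\Sigma V_{k,t}-V_{k,t}\Lambda_k\|_F^2+\|V_{k,t}^\top V_{k,t}-I\|_F^2\le k\varepsilon$;

*(c)* $\ \sum_{j=0}^{k-1}\big(\|(I-\Pi_{j,t})\Sigma(I-\Pi_{j,t})\|-\lambda_{j+1}\big)\le k\varepsilon$.

*If $\zeta=0$, they hold on the same event for every $t\ge N$.*

With the smallest permitted shift and the largest permitted step, the number of parallel steps is
$$N=O\!\left(\frac{\tau\log^6(2K)\,\log(d/p)}{\varepsilon}\right),$$
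even when $K$ is proportional to $d$. The step size does not depend on $\varepsilon$ or on any gap. Taking $T$ local steps per communication round corresponds to $\tau=T$, so the number of rounds is $\tilde O(1/\varepsilon)$ for every $T$.

When gaps are present, the eigenvectors themselves are recovered.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let Assumption 1 hold with $\zeta=0$, let $\alpha,p\in(0,\frac12)$, and let (3) hold with $C_1$ in place of $C_0$. Suppose that $\lambda_j-\lambda_{j+1}\ge\gamma>0$ for all $j\le K$, and let $N\ge C_1\log(d/p)/(\eta\alpha\gamma)$. With probability at least $1-p$, for all $k\in[K]$ and $t\ge N$,*
$$\frac1k\sum_{j\le k}\min_\pm\|v_{j,t}\pm u_j\|^2\le\alpha\,\mathbf 1\{\alpha k\ge1\}+\frac{C_1k}{\gamma}\exp\!\Big(-\frac{\eta\gamma(t-N)}2\Big).$$

**Remark 1 (Comparison with [1]).** For $k=K$, the left side is the square of the error metric of [1]. Let $\mathcal F_1$ be the contraction factor assumed there for the first worker. The rates in [1, Theorem 2] satisfy $1-m_k\le(1-\mathcal F_1)/k$, so its starting rounds satisfy $s_{k+1}-s_k\ge k^2/(1-\mathcal F_1)$. Hence $s_K=\Omega(K^3/(1-\mathcal F_1))$, and the subsequent rate is slowed by a factor $K$. Theorem 3 has no polynomial factor of $K$ at fixed accuracy. With $\alpha=1/(3K)$, it gives linear convergence of every worker after $\tilde O(\tau K/\gamma)$ steps, at rate $\tilde\Omega(\gamma/\tau)$.

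**Remark 2 (Scope).** The errors in Theorem 2 are additive and averaged over each prefix. We do not prove a polylogarithmic bound for the worst single worker, or for $\sigma=0$. A spectral-norm bound does follow with oversampling. If $K=2k$, the last $k$ terms of (c) give
$$\|(I-\Pi_{K,N})\Sigma(I-\Pi_{K,N})\|\le\lambda_{k+1}+2\varepsilon.$$
The constants and the exponent $6$ are not optimized.

**Remark 3 (Mini-batches).** Suppose the samples are independent, with second moment $\Sigma$ and squared norm at most $B$. By the matrix Bernstein inequality [20], batches of size $O(B\zeta^{-2}\log(dN/p))$ satisfy condition 3 for all $t<N$ with probability $1-p$. So batches of size $\tilde O(B/\varepsilon^2)$ suffice for Theorem 2.

**Sketch of Proof.** Given the other workers, worker $k+1$ applies a fixed product of matrices to its random start. To show that this product has large norm, we start a vector $h$ at time $N$ and apply the transposed matrices in reverse order. Write $V$ for the first $k$ vectors, and let
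$$\psi=h^\top(\Sigma-\sigma VV^\top)h,\qquad b=\Sigma h-(h^\top\Sigma h)h,\qquad y=\sigma VV^\top h.$$
In one backward step, the motion of $h$ changes $\psi$ by about $2\eta\|b-y\|^2$. The motion of all $k$ other workers together changes it by about $2\eta\,b^\top y$. The sum is at least $\eta(\|b\|^2+\|y\|^2)$, which absorbs the errors from staleness and discretization. So $\psi$ stays above roughly $\lambda_{k+1}$, and the unnormalized iterate of worker $k+1$ grows at average rate at least about $\lambda_{k+1}$ from time zero.

On the other hand, the growth rates of the first $k$ workers add up to at most $\mathrm{tr}(\Sigma\Pi_{k,t})$, plus errors that are a small fraction of the deficits. Comparing the two bounds proves Theorem 2. The full proofs are in Appendix B.

## 5 Conclusion

With a logarithmic shift and small Hebb steps, the deflation hierarchy reaches any fixed average accuracy in polylogarithmic depth. It needs neither eigengaps nor synchronized rounds, whereas exact best responses can need nearly $K$ rounds. It remains open whether the same gap-free depth suffices for every individual worker, and whether the shift can be removed.

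## Appendix A: Missing Proof from Section 3

*Proof of Theorem 1.* Let $P_n$ project onto $\mathrm{span}(u_{n+1},\dots,u_K)$. Put $\omega=1/(4K^2(\sigma+1))$ and $\nu=K(\sigma+1)\omega^2=\omega/(4K)$. We show by induction that after round $n$,
$$v_{j,n}=\pm u_j\quad(j\le n),\qquad \|P_nv_{j,n}\|\le\omega\quad(j\le K).$$
Since $\mathbb E\|P_0v_{j,0}\|^2=K/d$, the case $n=0$ fails with probability at most $K^2/(d\omega^2)\le p$.

Assume the claim for some $n<K$. In the next round, each worker $k\le n+1$ deflates with exact eigenvectors and returns $\pm u_k$. A worker $k>n+1$ uses the matrix $\Sigma'-B$, where:

- $\Sigma'$ is $\Sigma$ with its first $n$ eigenvalues replaced by $-\sigma$;
- $B\succeq0$ collects the terms $n<j<k$, so $\|P_nBP_n\|\le\nu$.

Let $(\lambda,v)$ be the top eigenpair of this matrix. Testing with $u_{n+1}$ gives $v^\top\Sigma'v-v^\top Bv=\lambda\ge\lambda_{n+1}-\nu$. The top gap of $\Sigma'$ is $1/K$, so
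$$v^\top Bv\le\nu,\qquad \sin^2\angle(v,u_{n+1})\le K\nu\le\tfrac1{16}.$$
Also $(\lambda I-\Sigma)P_{n+1}v=-P_{n+1}Bv$ and $\lambda-\lambda_{n+2}\ge1/(2K)$. Therefore
$$\|P_{n+1}v\|\le2K\|P_{n+1}B^{1/2}\|\,\|B^{1/2}v\|\le2K\nu\le\omega,$$
which completes the induction.

After round $n\ge1$, the vectors of workers $n,\dots,K$ all have squared sine at most $1/16$ with $u_n$. Their pairwise inner products are thus at least $7/8$ in absolute value. Summing the squares proves the theorem. ∎

## Appendix B: Missing Proofs from Section 4

We condition on the schedule and on the matrices $\Sigma_t$. The letter $C$ denotes absolute constants that may change from line to line. We fix a sufficiently small absolute constant $\delta>0$, on which no $C$ depends. Let $L=1+\lceil\log_2K\rceil$. For $C_0$ large enough, the hypotheses give
$$\sigma\ge L/\delta^2,\qquad \eta\tau\le\sigma^{-6},\qquad \zeta\le\min\{\delta,1/(\eta N)\}.\tag{4}$$
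We write $\circ$ for the entrywise product and $\mathcal U(X)$ for the strictly upper triangular part of $X$. The map $f_t$ acts on matrices column by column.

We start with a version of the triangular truncation bound of [14].

**Lemma 1.** *Let $\Omega\in\{0,1\}^{k\times k}$, $k\le K$, have column supports that are totally ordered by inclusion. Then $\|\Omega\circ X\|\le L\|X\|$. In particular, $\|\mathcal U(X)\|\le L\|X\|$.*

*Proof.* Order the rows so that every support is an initial segment. The binary expansion of its length splits each segment into dyadic intervals, at most one of each length $2^0,\dots,2^{L-1}$. For a fixed length, these intervals select blocks of $X$ with disjoint row sets and disjoint column sets. The resulting matrix has norm at most $\|X\|$. Now sum over the $L$ lengths. ∎

### B.1 Proof of Theorem 2

**Notation.** Fix $k$ and drop it from the notation, so that $V_t=V_{k,t}$, $\Pi_t=\Pi_{k,t}$ and $\Lambda=\Lambda_k$. Define the growth rates $\mu_{j,t}$ by $1+\eta\mu_{j,t}=\|(I+\eta S_{j,t})v_{j,t}\|$, and put
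$$E_t=V_t^\top V_t-I,\quad \Delta_t=\frac{V_{t+1}-V_t}\eta,\quad Z_t=[S_{j,t}v_{j,t}]_{j\le k},\quad M_t=\mathrm{diag}(\mu_{j,t})_{j\le k}.$$
Let $\tilde V_{j,t}=[v_{i,\pi_{ij}(t)}]_{i<j}$ be the stale vectors used by worker $j$. Let $Q_t=[q_{1,t},\dots,q_{k,t}]$ be the Gram–Schmidt basis of $V_t$. Finally, set
$$e_t=\|E_t\|_F,\quad x_t=\|\Delta_t\|_F,\quad g_t=\|\Sigma Q_t-Q_t\Lambda\|_F+\zeta\sqrt k,\quad \ell_k(t)=\lambda_{\max}(\Sigma-\sigma V_tV_t^\top).$$
Testing with vectors orthogonal to $V_t$ shows that
$$\lambda_{k+1}\le\|(I-\Pi_t)\Sigma(I-\Pi_t)\|\le\ell_k(t)\le1.\tag{5}$$

**Three elementary facts.** The update reads $V_{t+1}(I+\eta M_t)=V_t+\eta Z_t$, that is,
$$\Delta_t(I+\eta M_t)=Z_t-V_tM_t.\tag{6}$$
Let $\Delta_{j,t}$ be column $j$ of $\Delta_t$. Since the iterates are unit vectors, $v_{j,t}^\top\Delta_{j,t}=-\eta\|\Delta_{j,t}\|^2/2$. So whenever $\eta\|S_{j,t}\|\le\frac12$, (6) gives
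$$0\le\mu_{j,t}-v_{j,t}^\top S_{j,t}v_{j,t}\le\eta\|\Delta_{j,t}\|^2.\tag{7}$$
If $\tilde V$ has unit columns, $\|\tilde V\|\le2$ and $r\in[0,1]$, then for both (1) and (2) and every vector $h$,
$$\|f_t(\tilde V)\|\le4,\qquad\|f_t(\tilde V)^\top h\|\le2\|\tilde V^\top h\|+2\|(\Sigma_t-rI)h\|.\tag{8}$$

**Four lemmas.** The following statements are deterministic. Each assumes $\|E_0\|\le\delta$, which is a condition on the first $k$ initial vectors only. They are proved in Appendices B.3–B.7.

**Lemma 2 (Stability).** *For all $t$, we have $\|E_t\|\le\delta$, $\|\Delta_t\|\le\sigma^2$ and $\|M_t\|\le C\delta^2\sigma$. For $j\le\min\{k+1,K\}$, we have $\|\tilde V_{j,t}\|\le2$ and $\|S_{j,t}\|\le C\sigma$.*

**Lemma 3 (No worker falls behind).** *Let $0\le k<K$. There is a unit vector $h_0$, determined by the first $k$ initial vectors, such that*
$$\prod_{t<N}(1+\eta\mu_{k+1,t})\ge C^{-1}\big(1+\eta\ell_k(N)\big)^N\,|h_0^\top v_{k+1,0}|.$$
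*If $\zeta=0$, then $\ell_k(t)$ is nonincreasing in $t$.*

**Lemma 4 (Monotone deficit).** *With $\Gamma_t=(I-\Pi_t)\Sigma Q_t$,*
$$D_k(t+1)\le D_k(t)-\eta\|\Gamma_t\|_F^2+C\eta k\zeta^2.$$

**Lemma 5 (Orthogonality follows the residual).** *We have*
$$\sum_{t<N}(\sigma^2e_t^2+x_t^2)\le C\sum_{t<N}g_t^2+\frac{C\sigma k}\eta,\tag{9}$$
*and for every $t$,*
$$e_t\le\sqrt k\exp(-\eta t)+C\sup_{s\ge0}\exp(-\eta|s-t|)\,g_s.\tag{10}$$

By Lemma 2, $\|v_{j,t}-q_{j,t}\|^2\le2\|\Pi_{j-1,t}v_{j,t}\|^2\le C\sum_{i<j}(E_t)_{ij}^2$. Consequently,
$$\|V_t-Q_t\|_F\le Ce_t,\qquad \|\Sigma V_t-V_t\Lambda\|_F+\|\Sigma_tV_t-V_t\Lambda\|_F\le C(g_t+e_t).\tag{11}$$

The residual is in turn controlled by the deficits. Ky Fan's inequality gives $\mathrm{tr}(Q_t^\top\Sigma^2Q_t)\le\sum_{j\le k}\lambda_j^2$. Expanding the square and summing by parts,
$$\|\Sigma Q_t-Q_t\Lambda\|_F^2\le2\sum_{j\le k}\lambda_j(\lambda_j-q_{j,t}^\top\Sigma q_{j,t})=2\sum_{j<k}(\lambda_j-\lambda_{j+1})D_j(t)+2\lambda_kD_k(t).\tag{12}$$
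The coefficients on the right are nonnegative, do not depend on $t$, and sum to at most $2$.

**Step 1: a lower bound on each growth rate.** With probability at least $1-2\exp(-z^2/2)$, all singular values of a standard Gaussian $d\times K$ matrix lie within $\sqrt K+z$ of $\sqrt d$ [21]. Its column norms then lie in the same interval. Normalizing the columns and using (3), we get $\|V_{K,0}^\top V_{K,0}-I\|\le\delta$ with probability at least $1-p/2$. The same bound then holds for every prefix.

Now condition on any first $k$ initial vectors with $\|E_0\|\le\delta$. The vector $h_0$ of Lemma 3 is fixed, and $v_{k+1,0}$ is still uniform. Hence $\Pr(|h_0^\top v_{k+1,0}|\le z)\le z\sqrt d$. Take $z=p/(2K\sqrt d)$ and a union bound over $k$. With probability at least $1-p$, the lemmas apply to every prefix, and for all $j\in[K]$,
$$\prod_{t<N}(1+\eta\mu_{j,t})\ge(p/d)^C\big(1+\eta\ell_{j-1}(N)\big)^N.$$
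We work on this event from now on. Put $\theta=\log(d/p)/(\eta N)$, so that $\zeta\le\theta\le\varepsilon/C_0$. The inequality of arithmetic and geometric means gives
$$\frac1N\sum_{t<N}\mu_{j,t}\ge\ell_{j-1}(N)-C\theta.\tag{13}$$

**Step 2: an upper bound on their sum.** Let $v=v_{j,t}$ and $\tilde a=\tilde V_{j,t}^\top v$. By (8) with $r=\lambda_j$,
$$v^\top S_{j,t}v\le v^\top\Sigma_tv-(\sigma-2)\|\tilde a\|^2+2\|\tilde a\|\,\|(\Sigma_t-\lambda_jI)v\|\le v^\top\Sigma v+\zeta+\frac C\sigma\|(\Sigma_t-\lambda_jI)v\|^2.$$
Since $E_t$ has zero diagonal, $\mathrm{tr}(E_t\Lambda)=0$. Therefore
$$\mathrm{tr}(V_t^\top\Sigma V_t)-\mathrm{tr}(\Sigma\Pi_t)=\mathrm{tr}\big(E_t(I+E_t)^{-1}V_t^\top(\Sigma V_t-V_t\Lambda)\big)\le Ce_t(g_t+e_t).$$
Combine these two bounds with (7) and (11). Using $2e_tg_t\le\sigma e_t^2+g_t^2/\sigma$ and $\eta\le1/\sigma$, we get
$$\sum_{j\le k}\mu_{j,t}\le\sum_{j\le k}\lambda_j-D_k(t)+k\zeta+\frac C\sigma\big(g_t^2+\sigma^2e_t^2+x_t^2\big).\tag{14}$$

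**Step 3: comparing the two bounds.** Let $\bar D_j=N^{-1}\sum_{t<N}D_j(t)$. Average (14) over $t<N$, and insert (13), (9) and (12). For every $k\in[K]$,
$$\bar D_k+\sum_{j=0}^{k-1}\big(\ell_j(N)-\lambda_{j+1}\big)\le Ck\theta+\frac C\sigma\max_{j\le k}\bar D_j.$$
Every term on the left is nonnegative, and $C/\sigma\le\frac12$. Applying the inequality at the index that attains the maximum gives $\max_{j\le k}\bar D_j\le Ck\theta$. Hence
$$\bar D_k+\sum_{j=0}^{k-1}\big(\ell_j(N)-\lambda_{j+1}\big)\le Ck\theta.\tag{15}$$
By (5), this proves (c) at time $N$. When $\zeta=0$, the monotonicity in Lemma 3 extends (c) to all later times.

**Step 4: the last iterate.** Since $D_j\ge0$, some time in $[0,N/2]$ has $D_j\le2\bar D_j$. Lemma 4 then gives
$$D_j(s)\le Cj(\theta+\eta s\zeta^2)\qquad(s\ge N/2).$$
Let $t=N$, or let $t\ge N$ and $\zeta=0$. In both cases $\eta t\zeta^2\le\theta$, so (a) follows.

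By (12), $g_s^2\le Ck\theta(1+\eta|s-t|)$ for $s\ge N/2$. For all $s$ we have $g_s^2\le Ck$. Thus (10) gives
$$g_t^2+e_t^2\le Ck\big(\theta+\exp(-\eta N)\big)\le Ck\theta.\tag{16}$$
Together with (11), this proves (b). ∎

### B.2 Proof of Theorem 3

Add a fictitious worker $K+1$ that uses the snapshots of worker $K$, and set $\pi_{K+1,k}(t)=t$. This does not affect the other workers. For $C_1$ large, Appendix B.1 applies to the $K+1$ workers, with $\theta\le\alpha\gamma/C_1$.

Call $j\in\{0,\dots,K\}$ *good* if $\ell_j(N)\le\lambda_{j+1}+\gamma/2$. The index $0$ is good. By (15) for the prefix $k+1$, at most $Ck\theta/\gamma\le\alpha k/16$ indices in $[k]$ are not good.

**Good prefixes converge linearly.** Fix a good $j\ge1$ and $t\ge N$. Write $Q,\Pi,\Gamma,\Lambda$ for the matrices of prefix $j$ at time $t$, and let $U=[u_1,\dots,u_j]$. By Lemma 3 and (5),
$$\|(I-\Pi)\Sigma(I-\Pi)\|\le\lambda_j-\gamma/2.$$
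So no nonzero vector in the range of $U$ is orthogonal to $Q$, and $F=Q^\top U$ is invertible. Put $X=(I-\Pi)UF^{-1}$. Then $Q+X=UF^{-1}$, so
$$\Sigma(Q+X)=(Q+X)F\Lambda F^{-1},\qquad X^\top X=(FF^\top)^{-1}-I.$$
Multiplying the first identity by $Q^\top$ and taking traces gives $D_j(t)=\langle\Gamma,X\rangle$. Multiplying it by $X^\top$ instead gives
$$\langle\Gamma,X\rangle=\mathrm{tr}\big(((F^\top F)^{-1}-I)\Lambda\big)-\mathrm{tr}(X^\top\Sigma X)\ge\tfrac\gamma2\|X\|_F^2,$$
because $(F^\top F)^{-1}-I$ is positive semidefinite with trace $\|X\|_F^2$. By Cauchy–Schwarz,
$$\|\Gamma\|_F^2\ge\tfrac\gamma2D_j(t),\qquad \|\Pi-UU^\top\|_F^2\le2\|X\|_F^2\le\tfrac4\gamma D_j(t).$$
Let $\rho_t=\exp(-\eta\gamma(t-N)/2)$. Lemma 4 now gives $D_j(t)\le j\rho_t$ for $t\ge N$. This bound is trivial for $t<N$.

**Individual vectors.** We have $q_{j,t}q_{j,t}^\top=\Pi_{j,t}-\Pi_{j-1,t}$. So if $j-1$ and $j\le k$ are both good and $t\ge N$, then
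$$\min_\pm\|q_{j,t}\pm u_j\|^2\le\|q_{j,t}q_{j,t}^\top-u_ju_j^\top\|_F^2\le16k\rho_t/\gamma.$$
At most $\alpha k/8$ other indices $j\le k$ remain, and for each of them the left side is at most $2$. Also $\|V_t-Q_t\|_F^2\le Ck\theta\le\alpha k/4$, by (11) and (16). So the mean squared error is at most $\alpha+32k\rho_t/\gamma$.

If $\alpha k<1$, every index $j\le k$ is good. Then (12) gives $g_s^2\le2k\rho_s$ for all $s$, and (10) and (11) give $\|V_t-Q_t\|_F^2\le Ck\rho_t$. The term $\alpha$ can therefore be dropped. ∎

### B.3 Proof of Lemma 2

We use induction on $k$, with constants that do not depend on $k$. The case $k=0$ is trivial. Below, $\|\cdot\|_*$ is either the spectral or the Frobenius norm, and $O_*(z)$ is a matrix with $\|\cdot\|_*\le Cz$. Sums over $s$ run over $\max\{0,t-\tau\}\le s<t+\tau$.

**Preliminary bounds.** Telescoping each column gives
$$\tilde V_{j,t}-V_{j-1,t}=\sum_s(V_{j-1,s+1}-V_{j-1,s})J_s,\tag{17}$$
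where the $J_s$ are diagonal with entries in $\{0,\pm1\}$. Suppose the bounds on $E$ and $\Delta$ hold for prefix $j-1$. Then (17) has norm at most $2\sigma^{-4}$, so $\|\tilde V_{j,t}\|\le2$ and $|\mu_{j,t}|\le\|S_{j,t}\|\le C\sigma\le1/(2\eta)$.

By induction this applies to all $j\le k$, and it will apply to $j=k+1$ once the present step is complete. In particular, worker $k$ is well defined. Adding one unit column to $V_{k-1,t}$ shows that $\|V_t\|\le2$ for all $t$.

**The staleness error.** Let $W_{s,t}=\sigma V_s+f_t(V_s)$, and define $R_t$ by
$$Z_t=\Sigma_tV_t-V_t\,\mathcal U(W_{t,t}^\top V_t)+R_t.\tag{18}$$
For $s<t$, let $\Omega_{s,t}$ be the indicator matrix of the pairs $i<j$ with $\pi_{ij}(t)\le s$. For $s\ge t$, use the pairs $i<j$ with $\pi_{ij}(t)>s$. Telescoping each deflation term between the versions $\pi_{ij}(t)$ and $t$ gives
$$R_t=\sum_s\pm\Big[V_{s+1}\big(\Omega_{s,t}\circ(W_{s+1,t}^\top V_t)\big)-V_s\big(\Omega_{s,t}\circ(W_{s,t}^\top V_t)\big)\Big],$$
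with sign $+$ for $s<t$ and $-$ otherwise.

By snapshot consistency, $\Omega_{s,t}$ is the entrywise product of two masks of the kind in Lemma 1. So it increases spectral norms by a factor of at most $L^2\le\sigma^2$, and it does not increase Frobenius norms. Both choices of $f_t$ satisfy $\|f_t(V_{s+1})-f_t(V_s)\|_*\le C\eta\|\Delta_s\|_*$. For (1), this holds because $v^\top\Sigma_tv$ is $4$-Lipschitz on the sphere. Hence
$$R_t=\eta\sum_s(\Delta_sA_{s,t}+V_sB_{s,t}),\qquad\|A_{s,t}\|\le C\sigma^3,\quad\|B_{s,t}\|_*\le C\sigma^3\|\Delta_s\|_*.\tag{19}$$
From (6), (18) and (19), $\|\Delta_t\|\le C\sigma L+C\sigma^{-3}\sup_s\|\Delta_s\|$. The supremum is finite, so
$$\|\Delta_t\|\le C\sigma L\le\sigma^2,\qquad\|R_t\|\le C/\sigma.$$

**The Gram matrix.** Drop the index $t$. Put $U=\mathcal U(E)$, so that $U+U^\top=E$, and
$$Y=\Sigma_tV-V\Lambda-V\,\mathcal U(f_t(V)^\top V)+R,\qquad \xi_*=\sigma\|E\|\,\|E\|_*+\|Y\|_*+\eta\sigma^2\|\Delta\|_*.$$
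Then $Z=V\Lambda-\sigma VU+Y$. The $j$th diagonal entry of $V^\top Z$ is $\lambda_j-\sigma\sum_{i<j}E_{ij}^2+(V^\top Y)_{jj}$. So (7), followed by (6), gives
$$M=\Lambda+O_*(\xi_*),\qquad\Delta=-\sigma VU+O_*(\xi_*).\tag{20}$$
Substituting into $E_{t+1}=E+\eta(V^\top\Delta+\Delta^\top V)+\eta^2\Delta^\top\Delta$ yields
$$E_{t+1}=(1-\eta\sigma)E-\eta\sigma(EU+U^\top E)+O_*(\eta\xi_*).\tag{21}$$

Suppose that $\|E\|\le\delta$, and use the spectral norm. Then $\|Y\|\le CL$, so $\xi_*\le C\delta^2\sigma$. Let $G=(1-\eta\sigma/2)I-\eta\sigma U$. Up to errors of norm $C\eta^2\sigma^2L^2\le\eta$:

- the first two terms of (21) add up to $G^\top EG$;
- $G^\top G$ equals $(1-\eta\sigma)I-\eta\sigma E$.

Thus $\|G\|^2\le1-\eta\sigma/2$, and
$$\|E_{t+1}\|\le(1-\eta\sigma/2)\delta+C\eta\sigma\delta^2\le\delta.$$
Induction on $t$ gives the bound on $E_t$, and (20) gives the bound on $M_t$. ∎

### B.4 An auxiliary lemma on staleness

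The bound $\|R_t\|\le C/\sigma$ does not tend to zero with $\varepsilon$. We need a sharper bound in directions that are nearly invariant under $\Sigma$ and nearly orthogonal to the workers.

**Lemma 6.** *Assume $\|E_0\|\le\delta$. Let $P$ be an orthogonal projector, and put $\chi=\|P\Sigma(I-P)\|_F+\zeta\sqrt{\min\{k,\operatorname{rank}P\}}$. For all $t$ and all $s\ge0$ with $|s-t|\le\tau$,*
$$\|P\Delta_s\|_F\le C(\sigma^2\|PV_t\|_F+\chi),\qquad\|PR_t\|_F\le\frac C\sigma(\|PV_t\|_F+\chi).$$

*Proof.* Let $\omega_s=2^{-|s-t|/\tau}$, and define the finite numbers
$$\beta_0=\sup_{s\ge0}\omega_s\|PV_s\|_F,\qquad\beta_1=\sup_{s\ge0}\omega_s\|P\Delta_s\|_F.$$
The weights change by a factor of at most $2$ over $\tau$ steps. So (19) and Lemma 2 give
$$\omega_s\|PR_s\|_F\le C(\sigma^{-3}\beta_1+\sigma^{-1}\beta_0).\tag{22}$$
Inserting $P+(I-P)$ after $\Sigma$ shows that $\|P\Sigma_sV_s\|_F\le\|PV_s\|_F+2\chi$. Multiply (6) and (18) by $P$ on the left and use (22). This gives $\beta_1\le C(\sigma^2\beta_0+\chi)+C\sigma^{-3}\beta_1$, and hence $\beta_1\le C(\sigma^2\beta_0+\chi)$.

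Summing the increments of $V$ between $t$ and $s$, we also have
$$\|PV_s\|_F\le\|PV_t\|_F+\eta\beta_1\sum_{i=0}^{|s-t|}2^{i/\tau}\le\|PV_t\|_F+C\eta\tau\beta_1/\omega_s.$$
Thus $\beta_0\le\|PV_t\|_F+C\sigma^{-6}\beta_1$. The two inequalities together give $\beta_1\le C(\sigma^2\|PV_t\|_F+\chi)$, which proves the first claim. The second follows from (22) at $s=t$. ∎

### B.5 Proof of Lemma 3

Let $H_t=\Sigma-\sigma V_tV_t^\top$, and let $h_N$ be a unit eigenvector for the largest eigenvalue of $H_N$. For $t<N$, define unit vectors $h_t$ and numbers $m_t>0$ by
$$m_th_t=(I+\eta S_{k+1,t})^\top h_{t+1}.$$
These depend only on the first $k$ workers. Put $\psi_t=h_t^\top H_th_t$, so that $\psi_N=\ell_k(N)$. The vector $(I+\eta S_{k+1,N-1})\cdots(I+\eta S_{k+1,0})v_{k+1,0}$ has norm $\prod_{t<N}(1+\eta\mu_{k+1,t})$. Its inner product with $h_N$ shows that
$$\prod_{t<N}(1+\eta\mu_{k+1,t})\ge|h_0^\top v_{k+1,0}|\prod_{t<N}m_t.\tag{23}$$

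Fix $t<N$. Abbreviate $h=h_{t+1}$, $V=V_t$, $H=H_t$, $S=S_{k+1,t}$ and $\tilde V=\tilde V_{k+1,t}$. Set
$$r=h^\top\Sigma h,\quad b=\Sigma h-rh,\quad a=V^\top h,\quad y=\sigma Va,\quad\kappa=\kappa_t=\|b\|+\sigma\|a\|.$$
We claim that if $\psi_{t+1}\ge-1$, then
$$\psi_t\ge\psi_{t+1}+\tfrac14\eta\kappa^2-C\eta\zeta^2,\tag{24}$$
$$h^\top Sh\ge\psi_{t+1}-C\kappa^2-C\zeta.\tag{25}$$

**Effect of staleness.** We have $\sigma\|V_{t+1}^\top h\|^2=r-\psi_{t+1}\le2$. So $\|a\|\le\sqrt{2/\sigma}+\eta\sigma^2\le2\delta$.

Apply Lemma 6 with $P=hh^\top$, for which $\chi\le\|b\|+\zeta$. For $|s-t|\le\tau$,
$$\|\Delta_s^\top h\|\le C\sigma(\kappa+\zeta),\qquad\|R_t^\top h\|\le C(\kappa+\zeta)/\sigma.\tag{26}$$
Let $\tilde a=\tilde V^\top h$. By (17), $\|\tilde V-V\|\le2\sigma^{-4}$ and $\|\tilde a-a\|\le C\sigma^{-5}(\kappa+\zeta)$. In particular, $\|\tilde a\|\le C(\kappa+\zeta)/\sigma$. Therefore
$$S^\top h=\Sigma_th-(\sigma\tilde V+f_t(\tilde V))\tilde a=Hh+w,\qquad\|w\|\le C(\delta\kappa+\zeta).\tag{27}$$
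The first expression in (27), together with (8), gives $h^\top Sh\ge r-\zeta-C(\kappa+\zeta)^2$. Since $r\ge\psi_{t+1}$, this proves (25).

**Motion of the other workers.** Let $\psi=h^\top Hh=r-\sigma\|a\|^2$. Then
$$\psi-\psi_{t+1}=\sigma\big(\|a+\eta\Delta_t^\top h\|^2-\|a\|^2\big)\ge2\eta\sigma\,h^\top\Delta_ta.$$
Use (6), (18) and the identity $a^\top\mathcal U(E_t)a=\frac12a^\top E_ta$ to expand the last factor:
$$\begin{aligned}h^\top\Delta_ta={}&b^\top Va+r\|a\|^2-\tfrac\sigma2a^\top E_ta-a^\top\big(\mathcal U(f_t(V)^\top V)+M_t\big)a\\&+h^\top\big((\Sigma_t-\Sigma)V+R_t-\eta\Delta_tM_t\big)a.\end{aligned}$$
By Lemmas 1 and 2, the first line is at least $b^\top Va-C\delta\sigma\|a\|^2$. By (26), the second line is at least $-C(\delta\kappa+\zeta)\|a\|$. Hence
$$\psi-\psi_{t+1}\ge2\eta\,b^\top y-C\eta(\delta\kappa^2+\zeta\kappa).\tag{28}$$

**Motion of $h$.** Let $\phi=(H-\psi I)h=b-y+\sigma\|a\|^2h$. Then $\phi\perp h$, $\|\phi\|\le C\kappa$ and $\|\phi-(b-y)\|\le2\delta\kappa$. By (27), $m_th_t=(1+\eta\psi)h+\eta(\phi+w)$. Consequently,
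$$m_t^2(\psi_t-\psi)=2\eta(1+\eta\psi)\,\phi^\top(\phi+w)+\eta^2(\phi+w)^\top(H-\psi I)(\phi+w).$$
Both $|m_t-1|$ and $\eta\|H\|$ are at most $C\eta\sigma\le C\delta$. So
$$\psi_t-\psi\ge2\eta\|b-y\|^2-C\eta(\delta\kappa^2+\zeta\kappa+\zeta^2).\tag{29}$$

Now add (28) and (29). The main terms satisfy
$$2\big(\|b-y\|^2+b^\top y\big)=\|b\|^2+\|y\|^2+\|b-y\|^2\ge\tfrac12(1-\delta)\kappa^2.$$
For small $\delta$, Young's inequality absorbs the remaining terms and gives (24).

**Summing the steps.** We have $\psi_N\ge0$ and $\eta N\zeta^2\le\zeta\le\delta$. Backward induction with (24) therefore gives $\psi_t\ge\ell_k(N)-C\zeta\ge-1$ for all $t\le N$. Since $\psi_0\le1$, summing (24) also gives $\eta\sum_{t<N}\kappa_t^2\le C$.

Next, $m_t\ge1+\eta h^\top Sh\ge\frac12$, and the logarithm is $2$-Lipschitz on $[\frac12,\infty)$. By (25),
$$\sum_{t<N}\log m_t\ge N\log\big(1+\eta\ell_k(N)\big)-C\eta\sum_{t<N}(\kappa_t^2+\zeta)\ge N\log\big(1+\eta\ell_k(N)\big)-C.$$
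With (23), this proves the first assertion.

If $\zeta=0$, the argument applies to every horizon $N\ge1$. Then (24) gives $\ell_k(N-1)\ge\psi_{N-1}\ge\psi_N=\ell_k(N)$. ∎

### B.6 Proof of Lemma 4

Drop the index $t$, and let $P=I-\Pi$. Then $PV=0$, and in Lemma 6 we have $\chi\le\|\Gamma\|_F+\zeta\sqrt k$. Thus (18) gives
$$\|PZ-\Gamma Q^\top V\|_F\le C\big(\sigma^{-1}\|\Gamma\|_F+\zeta\sqrt k\big).$$
By Lemma 2, $\|(Q^\top V)^{-1}\|\le2$ and $\eta\|Z\|\le C\sigma^{-4}$. So $X=PZ(Q^\top V+\eta Q^\top Z)^{-1}$ is well defined, and
$$Q^\top X=0,\qquad\|X-\Gamma\|_F\le C\big(\sigma^{-1}\|\Gamma\|_F+\zeta\sqrt k\big).\tag{30}$$
The matrices $V_{t+1}$, $V+\eta Z$ and $Q+\eta X$ have the same range. Put $A=\eta^2X^\top X$ and $B=(Q+\eta X)^\top\Sigma(Q+\eta X)$. Then $0\preceq B\preceq I+A$, so
$$\mathrm{tr}(\Sigma\Pi_{t+1})=\mathrm{tr}\big((I+A)^{-1}B\big)\ge\mathrm{tr}B-\mathrm{tr}A\ge\mathrm{tr}(\Sigma\Pi_t)+2\eta\langle X,\Gamma\rangle-\eta^2\|X\|_F^2.$$
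By (30) and Young's inequality, the last two terms add up to at least $\eta\|\Gamma\|_F^2-C\eta k\zeta^2$. ∎

### B.7 Proof of Lemma 5

Let $\tilde x_t=(2\tau+1)^{-1}\sum_{s\ge0,\,|s-t|\le\tau}x_s$. By (19), $\|R_t\|_F+\eta\sigma^2x_t\le C\sigma^{-3}\tilde x_t$.

For (1), we have $\|\mathcal U(f_t(V_t)^\top V_t)\|_F\le2e_t$. For (2), the same quantity is at most $C(g_t+e_t)$, by (11) and the identity
$$V_t^\top\Sigma_tV_t=(I+E_t)\Lambda+V_t^\top(\Sigma_tV_t-V_t\Lambda).$$
So in the Frobenius norm, $\xi_*\le C(\delta\sigma e_t+g_t+\sigma^{-3}\tilde x_t)$. Also $\|E_t\,\mathcal U(E_t)\|_F\le\delta e_t$. Equations (20) and (21) become
$$x_t\le C(\sigma e_t+g_t+\sigma^{-3}\tilde x_t),\qquad e_{t+1}\le\big(1-\tfrac{\eta\sigma}2\big)e_t+C\eta(g_t+\sigma^{-3}\tilde x_t).\tag{31}$$

**Proof of (9).** Write $|z|_N^2=\sum_{t<N}z_t^2$ for a sequence $z$. Jensen's inequality and the bound $x_s^2\le k\sigma^4$ give $|\tilde x|_N^2\le|x|_N^2+\tau k\sigma^4\le|x|_N^2+k/\eta$.

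Unroll the second inequality in (31). Using $e_0\le\sqrt k$ and Young's convolution inequality,
$$\sigma|e|_N\le C\big(\sqrt{\sigma k/\eta}+|g|_N+\sigma^{-3}|\tilde x|_N\big).$$
By the first inequality in (31), $|x|_N$ obeys the same bound. Absorbing the term $C\sigma^{-3}|x|_N$ and squaring proves (9).

**Proof of (10).** For a bounded nonnegative sequence $z$, let $\hat z=\sup_{s\ge0}\exp(-\eta|s-t|)z_s$. Since $\exp(\eta\tau)\le2$, the first inequality in (31) gives $\hat x\le C(\sigma\hat e+\hat g)$. Consecutive weights differ by a factor of at most $\exp(\eta)$, so the second inequality gives
$$\hat e\le\max\Big\{\sqrt k\exp(-\eta t),\ \big(1-\tfrac{\eta\sigma}4\big)\hat e+C\eta\hat g\Big\}.$$
Hence $e_t\le\hat e\le\sqrt k\exp(-\eta t)+C\hat g/\sigma$, which proves (10). ∎
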